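# An upper bound on circuits from belief propagation in the monotone regime: application to individual and extremal graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a graph can have many more circuits than belief propagation predicts. When the messages pass a local test, it cannot: the Bethe partition function is at least the generating function of the circuits through any edge, and at most that of all disjoint unions of circuits. The test can be met on every graph of maximal degree $\Delta\ge3$ for edge weights $u\le 2/(\Delta-1)$. It follows that, for fixed $k\ge3$ and $L\le kN/(2k-2)$, no $k$-regular graph on $N$ vertices has more than $O(N)$ times the average number of circuits of length $L$. For linear lengths strictly inside this range, only locally tree-like graphs reach the maximal entropy. For $k=3$ and $4$ the range is exact.

---

***Introduction.*** Long circuits are among the hardest features of a network to measure, since they can be exponentially numerous. Marinari, Monasson and Semerjian [1] proposed to estimate their number by belief propagation (BP), and ran the method on a map of the Internet. BP rests on the Bethe approximation, which is designed for graphs with few short loops, whereas measured networks have many. The authors of [1] asked whether the output could be proved to be a lower bound.

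There is a reason to look in the other direction. As explained in [2], the BP equations are those of a gas of vertex-disjoint circuits, and the difference between one circuit and several is neglected. A short loop gives the gas an extra state, but a long circuit can never contain it. So can any graph have substantially *more* circuits than BP predicts? On regular graphs BP returns the entropy of the random regular graph [2,3]. There the question is whether a designed graph can beat a random one.

The upper bounds we know of are of two kinds. Counting non-backtracking walks gives $O(N(k-1)^L)$ circuits of length $L$ when degrees are at most $k$, and ignores self-avoidance. The cycle-space bound, and those of Arman and Tsaturian [4] and of Dvořák, Morrison, Noel, Norin and Postle [5], count all lengths together. (Subgraphs of fixed size are a different problem; see [6].) For cubic graphs and $L=N/2$, the best exponential rate these give is $(\sqrt2)^N$. We shall obtain $3\,(4/3)^N$, whose rate is optimal.

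In this letter we prove that the answer is no in a regime where the BP iteration is monotone, with no assumption on girth or expansion. We treat individual graphs first, then the extremal problem. The nearest analogue of the extremal result is McKay's theorem on spanning trees of regular graphs [7].

The proof deletes the vertices of a path one at a time, as in [5], but uses the Bethe partition function of the remaining graph in place of a product over degrees. Lemma 3 adapts a monotonicity idea of Koehler for the Ising ferromagnet [8]. The inequality for the gas uses the loop series [9] and a positivity argument in the manner of [10]. For maximal degree 3 and $u\le1$ the gas is an Ising ferromagnet, and that inequality is known [11].

***Definitions and algorithm.*** Let $G=(V,E)$ be a finite simple graph with $N$ vertices and $M$ edges, and let $\partial i$ be the set of neighbors of $i$. A circuit is a connected 2-regular subgraph, and $\mathcal N_L(G)$ counts those with $L$ edges. Fix $u>0$ and give a subgraph with $L$ edges the weight $u^L$. We write $C_{ab}(u)$ for the total weight of the circuits through the edge $(ab)$. We write $Z_{\rm gas}(u)$ for the total weight of all unions of vertex-disjoint circuits, the empty one included.

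For a list $\xi$ of non-negative numbers, put
$$S_1=\sum_m\xi_m,\qquad S_2=\sum_{m<n}\xi_m\xi_n,\qquad Q=S_1^2-S_2,\qquad g=\frac{S_1}{1+S_2}.$$
Each oriented edge carries a message $x_{i\to j}\ge0$, equal to $u\,y_{i\to j}$ in the notation of [1]. The BP map and the Bethe functional are
$$f(x)_{i\to j}=u\,g\big((x_{m\to i})_{m\in\partial i\setminus j}\big),\qquad
F(x)=\frac{\prod_{i}\big[1+S_2((x_{m\to i})_{m\in\partial i})\big]}{\prod_{(ij)}\big[1+x_{i\to j}x_{j\to i}/u\big]}.\tag{1}$$
Differentiation gives
$$\frac{\partial g}{\partial \xi_m}=\frac{1-Q(\xi\text{ without }\xi_m)}{(1+S_2(\xi))^2}.\tag{2}$$

Inequalities between vectors are meant coordinatewise. We call $x$ a *certificate* if:

- **(C1)** $Q\big((x_{m\to i})_{m\in\partial i\setminus\{j,j'\}}\big)\le1$ for every $i$ and all distinct $j,j'\in\partial i$;
- **(C2)** $f(x)\le x$;
- **(C3)** $x_{i\to j}>0$ whenever $(ij)$ lies on a circuit.

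The polynomial $Q$ has non-negative coefficients. So by (C1) and (2), $f$ is non-decreasing on the box $[0,x]$. It follows that $f(x)$ is again a certificate, and that the iterates of $x$ decrease to a fixed point.

---

**CERTIFIED CIRCUIT COUNTING**

**Input:** a graph $G$, a weight $u>0$, a certificate $x$.

**Operation:** iterate $x^{(T+1)}=f(x^{(T)})$ from $x^{(0)}=x$, and call the limit $x^*$.

**Output:** $Z_B=F(x^*)$ and, as in [1],
$$p_{ij}=\frac{x^*_{i\to j}x^*_{j\to i}}{u+x^*_{i\to j}x^*_{j\to i}},\qquad \ell=\frac1N\sum_{(ij)}p_{ij},\qquad \sigma=\frac1N\ln Z_B-\ell\ln u .$$

---

**Theorem 1.** *For every graph, every $u>0$, every certificate and every edge $(ab)$,*
$$C_{ab}(u)\le Z_B\le Z_{\rm gas}(u).\tag{3}$$
*In particular $\mathcal N_L(G)\le (M/L)\,Z_B\,u^{-L}$ for all $L\ge3$. When $L=N\ell$ this reads $\mathcal N_L(G)\le (M/L)\,e^{N\sigma}$.*

No constant is lost in the first inequality: for $K_4$ at $u=1$ both sides equal 4. The next statement provides certificates. Let $R$ be the non-backtracking matrix, $(Rx)_{i\to j}=\sum_{m\in\partial i\setminus j}x_{m\to i}$.

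**Proposition 2.** *Let all degrees be at most $\Delta$, where $\Delta\ge3$, and put $X=\binom{\Delta-1}{2}^{-1/2}$.*

*(i) If $u\le2/(\Delta-1)$, the constant vector $X$ is a certificate. If also $u<1$, so is every fixed point satisfying (C3), however it was found.*

*(ii) Suppose $G$ is connected, has minimal degree at least 2 and is not a circuit. Let $u_0$ be the inverse spectral radius of $R$, the weight at which the entropy curve starts. Then every $u$ in some interval $(u_0,u_1]$ has a certificate with $x^*>0$.*

*Proof.* (i) A list of $\Delta-2$ entries $X$ has $Q=1$. Hence (C1) holds and $g$ is non-decreasing on $[0,X]^{\Delta-1}$, where
$$g\le(\Delta-1)X/2.\tag{4}$$
This gives (C2).

Now let $u<1$, and suppose a fixed point has largest entry $Y=u\,g(\xi)>X$. If $S_2(\xi)=0$, then $u\,g(\xi)\le uY<Y$. Otherwise $u\,g(\xi)<(Y/X)\,u\,g(X\xi/Y)\le Y$. Both are contradictions, so the fixed point is at most $X$ and satisfies (C1).

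(ii) Under these hypotheses $R$ is irreducible. Multiply by $1-\varepsilon$ the rows $i\to j$ with $|\partial i|\ge3$. Let $\rho_\varepsilon$ be the Perron eigenvalue of the result, and $\phi^\varepsilon>0$ its eigenvector with largest entry 1. Both are continuous in $\varepsilon$, and $\rho_\varepsilon$ is strictly decreasing.

Take $u=1/\rho_\varepsilon$ and $x=X\phi^\varepsilon$. Then (C1) and (C3) hold. Condition (C2) holds once $(1+S_2)^{-1}\le1-\varepsilon$ on the modified rows, which is true for small $\varepsilon$ because $S_2$ stays bounded below there. Finally $u\rho_0>1$, so a small positive multiple $z\le x$ of $\phi^0$ satisfies $z\le f(z)$. Hence $x^*\ge z>0$. ∎

***Application to individual graphs: certified counting.*** We now prove Theorem 1. Fix a certificate $x$ and an edge $(ab)$ lying on a circuit; for other edges $C_{ab}=0$. Delete $(ab)$, but keep the two messages it carried as frozen inputs: $\xi_a=x_{b\to a}>0$ enters $a$, and $\xi_b=x_{a\to b}>0$ enters $b$.

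For $U\subseteq V$, the *system $U$* has messages $z$ on the oriented edges of $G[U]-(ab)$. The list $I_i(z)$ of inputs of $i\in U$ consists of the messages entering $i$, together with $\xi_i$ if $i\in\{a,b\}$. Define $f_U$ and $F_U$ by (1), using these inputs and the vertices and edges of $G[U]-(ab)$.

A missing input acts as a zero. So $f_U$ is non-decreasing on $[0,x]$, and maps this box into itself by (C2). Call $z$ a *subsolution* if $0\le z\le x$ and $z\le f_U(z)$. Zero is a subsolution, and so is the supremum of any family of subsolutions. Hence there is a largest one, $z^U$. It is a fixed point, because $f_U(z^U)$ is also a subsolution. Put $Z_U=F_U(z^U)$.

**Lemma 3.** *Every subsolution $z$ satisfies $F_U(z)\le Z_U$. In particular $Z_U\ge F_U(0)=1$.*

*Proof.* Writing $f_{i\to j}$ for $f_U(z)_{i\to j}$, we have
$$\frac{\partial\ln F_U}{\partial z_{j\to i}}
=\frac{f_{i\to j}}{u+z_{j\to i}f_{i\to j}}-\frac{z_{i\to j}}{u+z_{j\to i}z_{i\to j}}
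=\frac{u\,(f_{i\to j}-z_{i\to j})}{(u+z_{j\to i}f_{i\to j})(u+z_{j\to i}z_{i\to j})}.\tag{5}$$
This is non-negative at every subsolution.

For $s\in[0,1]$ we have $g(s\xi)\ge s\,g(\xi)$ and $I_i(sz^U)\ge sI_i(z^U)$, so $sz^U$ is a subsolution. Therefore $s\mapsto\max(z,sz^U)$ is a non-decreasing, piecewise linear path of subsolutions from $z$ to $z^U$. By (5), $F_U$ does not decrease along it. ∎

**Lemma 4.** *Let $v\in U$ and $W=U\setminus v$. For each neighbor $w$ of $v$ in $G[U]-(ab)$, put $\eta_w=u\,g(I_w(z^W))$. Let $\eta$ be the list of these numbers, with $\xi_v$ added if $v\in\{a,b\}$. Then*
$$Z_U\ge(1+S_2(\eta))\,Z_W\qquad\text{and}\qquad I_v(z^U)\ge\eta .$$

*Proof.* Extend $z^W$ to a vector $z$ by setting $z_{w\to v}=\eta_w$ and $z_{v\to w}=0$. The vertices of $W$ receive only new zero inputs. Hence $z=f_U(z)\le x$ on every oriented edge not leaving $v$, and $z$ is a subsolution.

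In $F_U(z)$ the new edges contribute 1 and the vertex $v$ contributes $1+S_2(\eta)$. All other factors are those of $Z_W$. Lemma 3 and $z\le z^U$ give the two claims. ∎

*Proof of $C_{ab}\le Z_B$.* Put $\psi_U(v)=Z_U\,g(I_v(z^U))$. Suppose that $b\in U\subseteq V\setminus a$, and that $v\in U$ is joined to $V\setminus U$ by an edge other than $(ab)$. We claim that
$$\psi_U(v)\ge\xi_b\sum_{P}u^{|P|},\tag{6}$$
where $P$ runs over the self-avoiding paths from $v$ to $b$ in $G[U]$, and $|P|$ is the number of edges.

One neighbor of $v$ supplies no input, so by (C1) $g$ is non-decreasing in the inputs of $v$. If $v=b$, the only path is the trivial one, and (6) follows from $Z_U\ge1$ and $g(I_b(z^U))\ge g(\xi_b,0,\dots,0)=\xi_b$. If $v\ne b$, Lemma 4 gives
$$\psi_U(v)\ge(1+S_2(\eta))\,Z_W\,g(\eta)=Z_W\,S_1(\eta)=\sum_w u\,\psi_W(w).$$
Each pair $(W,w)$ satisfies the hypothesis of the claim through the edge $(wv)$. So (6) follows by induction on $|U|$.

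To close the path, apply Lemma 4 with $U=V$ and $v=a$. Let $\eta'=(\eta_w)_{w\in\partial a\setminus b}$. Since $\eta_w\le x_{w\to a}$, we have $u\,g(\eta')\le f(x)_{a\to b}\le\xi_b$, that is, $1+S_2(\eta')\ge uS_1(\eta')/\xi_b$. Hence
$$Z_V\ge Z_W\big[1+S_2(\eta')+\xi_aS_1(\eta')\big]\ge\Big(1+\frac{\xi_a\xi_b}{u}\Big)\frac{u^2}{\xi_b}\sum_{w\in\partial a\setminus b}\psi_W(w).$$
A circuit through $(ab)$ consists of that edge, an edge $(aw)$ with $w\ne b$, and a path from $w$ to $b$ avoiding $a$. So (6) yields
$$C_{ab}(u)\le\frac{Z_V}{1+\xi_a\xi_b/u}.\tag{7}$$

Finally, use (7) with the certificate $x^{(T)}$ in place of $x$. The restriction of $x^*$ is then a subsolution of the system $V$, so $x^*\le z^V\le x^{(T)}$. As $T\to\infty$, the right side of (7) tends to $F(x^*)=Z_B$. Summing over edges gives $L\,\mathcal N_L\,u^L\le MZ_B$. ∎

*Proof of $Z_B\le Z_{\rm gas}$.* Let $\mu_i$ be the probability law on subsets of $\partial i$ that is proportional to 1 on the empty set, to $x^*_{j\to i}x^*_{j'\to i}$ on each pair $\{j,j'\}$, and to 0 elsewhere. By the fixed-point equation, $j$ belongs to the random subset with probability $p_{ij}$.

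Let $\xi$ be the full list of messages of $x^*$ entering $i$. Then $p_{ij}=\xi_j(S_1-\xi_j)/(1+S_2)$, and by (C1)
$$1+S_2-(S_1-\xi_j)(S_1-\xi_{j'})=1-Q(\xi\text{ without }\xi_j,\xi_{j'})\ge0.$$
Hence $\mu_i(\{j,j'\})\ge p_{ij}p_{ij'}$.

Draw the subsets independently, and let $\chi_{ij}$ indicate that $i$ selects $j$. Edges with $p_{ij}=0$ are never selected, and we discard them. Consider
$$\mathbb E\prod_{(ij)}\Big[1+\frac{(\chi_{ij}-p_{ij})(\chi_{ji}-p_{ij})}{p_{ij}(1-p_{ij})}\Big].\tag{8}$$
A factor equals $1/p_{ij}$ if both indicators are 1, equals $1/(1-p_{ij})$ if both are 0, and vanishes otherwise. So only unions of disjoint circuits contribute, and one with $L$ edges contributes $u^L/Z_B$. Thus (8) is at most $Z_{\rm gas}/Z_B$.

Now expand (8) over sets of edges. The empty set contributes 1. A vertex $i$ joined by the chosen edges to a set $D$ of $n$ neighbors contributes
$$\mathbb E\prod_{j\in D}(\chi_{ij}-p_{ij})=\Big[1-n+\sum_{\{j,j'\}\subseteq D}\frac{\mu_i(\{j,j'\})}{p_{ij}p_{ij'}}\Big]\prod_{j\in D}(-p_{ij}).$$
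The bracket is at least $1-n+\binom n2=(n-1)(n-2)/2\ge0$. Each factor $-p_{ij}$ occurs at both ends of its edge. So every term is non-negative, and (8) is at least 1. ∎

***Application to extremal graphs: analytical results.*** For $k\ge2$ and $t\in[0,1]$, let
$$\sigma_k(t)=-(1-t)\ln(1-t)+\Big(\frac k2-t\Big)\ln\Big(1-\frac{2t}k\Big)+t\ln(k-1).$$
For $k\ge3$ this function is strictly concave. It is the circuit entropy of the random $k$-regular graph, and also the BP output at the constant positive fixed points on any $k$-regular graph [2,3].

Let $\ln\lambda_k(u)$ be the maximum of $\sigma_k(t)+t\ln u$, attained at $t_k(u)$. For $k\ge3$ and $u>1/(k-1)$,
$$t_k=\frac{k\,((k-1)u-1)}{k(k-1)u-2},\qquad \lambda_k=((k-1)u)^{k/2}\,(1-t_k)^{k/2-1}.$$
For smaller $u$ we have $t_k=0$ and $\lambda_k=1$. We use these same values for $k\le2$, with $\sigma_k(0)=0$. The weight $u=2/(k-1)$ corresponds to the reduced length
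$$\ell_k=\frac{k}{2(k-1)}.$$

Let $q$ be a degree distribution on $\{0,\dots,\Delta\}$. Define $\sigma_{\max}(\ell)$ as the supremum of $\limsup N^{-1}\ln\mathcal N_L(G)$. The supremum is over sequences with $N\to\infty$, $L/N\to\ell$, degrees at most $\Delta$, and degree distribution tending to $q$.

**Theorem 5.** *Let $\Delta\ge3$ and $0<u\le2/(\Delta-1)$.*

*(a) If $G$ has degrees $k_i\le\Delta$, then $C_{ab}(u)\le\prod_i\lambda_{k_i}(u)$ for every edge $(ab)$.*

*(b) If $G$ has degrees at most $k$, with $k\ge3$, and $3\le L\le\ell_kN$, then*
$$\mathcal N_L(G)\le\frac{kN}{2L}\,e^{N\sigma_k(L/N)}.$$
*For large $N$ with $kN$ even, this is at most $K_kN$ times the mean of $\mathcal N_L$ over labelled $k$-regular graphs, where $K_k$ depends only on $k$.*

*(c) If $\ell=\sum_kq_k\,t_k(u)>0$, then $\sigma_{\max}(\ell)=\sum_kq_k\,\sigma_k(t_k(u))$.*

*Proof.* Use the certificate $X$. By (4), every message of $x^*$ is at most $X$ and at most $u(\Delta-1)X/2$. So $x^*_{i\to j}x^*_{j\to i}/u\le1/(\Delta-2)$, and $p_{ij}\le1/2$.

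Let $H$ denote entropy and $h$ binary entropy. Substituting the definitions of $\mu_i$ and $p_{ij}$, the logarithms of the messages cancel between vertices and edges, leaving
$$\ln Z_B=\sum_i\Big[H(\mu_i)-\frac12\sum_{j\in\partial i}\big(h(p_{ij})-p_{ij}\ln u\big)\Big].\tag{9}$$

Fix $i$ and write $p_j=p_{ij}$. Let $t=\frac12\sum_jp_j$ be the probability that a pair is selected, so that $p_j\le t\le1$. If $t=0$, the term of $i$ in (9) vanishes. Otherwise apply Gibbs' inequality, for each $j$ with $p_j>0$, to the two laws $\mu_i(\{j,j'\})/p_j$ and $p_{j'}/(2t-p_j)$ on $j'\ne j$. Summing with weights $p_j/2$ gives
$$H(\mu_i)-\frac12\sum_jh(p_j)\le\Phi(p),$$
$$\Phi(p)=-(1-t)\ln(1-t)+\frac12\sum_j\big[p_j\ln(2t-p_j)-p_j\ln p_j+(1-p_j)\ln(1-p_j)\big].$$

For fixed $t$, the function $p\ln(2t-p)$ is strictly concave on $[0,t]$, and $-p\ln p+(1-p)\ln(1-p)$ is concave on $[0,1/2]$. Pad the list $(p_j)$ with zeros to any length $k\ge k_i$. Jensen's inequality then gives
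$$\Phi(p)\le\sigma_k(t),\quad\text{with equality only if all }p_j=2t/k.\tag{10}$$
So the term of $i$ in (9) is at most $\ln\lambda_k(u)$. With $k=k_i$, Theorem 1 gives (a) and the upper bound in (c). With $k=\Delta$ and $u$ chosen so that $t_k(u)=L/N$, it gives the inequality in (b).

For the mean, use the pairing model with $k$ points per vertex. By Stirling's formula and $L/N\le3/4$, the expected number of circuits of length $L$ is
$$\frac{N!\,(k(k-1))^L}{2L\,(N-L)!\,\prod_{j=1}^L(kN-2j+1)}=\Theta\Big(\frac{e^{N\sigma_k(L/N)}}{L}\Big).$$
Given the $L$ pairs of such a circuit, the remaining points, at least $(k-2)N$ of them, are paired uniformly. We use the following consequence of McKay's enumeration theorem [12]: a uniform pairing with degrees at most $k$ and sufficiently many points yields a simple graph, edge-disjoint from a given graph of maximal degree 2, with probability at least a positive constant depending only on $k$. Hence the mean over simple graphs is at least a constant times the displayed value, which completes (b).

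For (c) we glue graphs. Given $G_1,G_2$ and lengths $L_1,L_2$, choose in $G_s$ an edge $(a_sb_s)$ lying on at least a fraction $L_s/M_s$ of the circuits of length $L_s$. Replace these two edges by $(a_1a_2)$ and $(b_1b_2)$. Degrees are preserved, and the new graph satisfies
$$\mathcal N_{L_1+L_2}\ge\frac{L_1L_2}{M_1M_2}\,\mathcal N_{L_1}(G_1)\,\mathcal N_{L_2}(G_2).\tag{11}$$

For each $k$ with $q_kt_k>0$, take a $k$-regular graph on $q_kN+O(1)$ vertices with at least the mean number of circuits of length $q_kt_kN+O(1)$. Glue these graphs together. Add arbitrary regular components for the other degrees. Then (11) gives the lower bound in (c). ∎

In this range, therefore, one optimal wiring separates the degrees into classes and wires each class at random. The next result shows that short loops lower the count exponentially.

**Theorem 6.** *Let $k,r\ge3$ and $1/(k-1)<u<2/(k-1)$. There are $K,\delta>0$, depending only on $k,r,u$, with the following property. If $G$ has degrees at most $k$ and contains $m$ vertex-disjoint circuits of length at most $r$, then every edge satisfies*
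$$C_{ab}(u)\le K\,\lambda_k(u)^N\,e^{-\delta m}.$$
*Consequently, suppose graphs of degrees at most $k$ have $N^{-1}\ln\mathcal N_L\to\sigma_k(\ell)$, where $L/N\to\ell\in(0,\ell_k)$. Then they have $o(N)$ circuits of each fixed length.*

*Proof.* The idea is that the edges of a short loop can be given a reduced weight until the path first touches the loop.

Take the constant certificate $x$ with $\binom{k-1}2x^2=(k-1)u-1$, so that $x<X\le1$. By (2), every partial derivative of $u\,g$ on $[0,x]^{k-1}$ is at least
$$\kappa=u\,(2-(k-1)u)/4\in(0,1).$$
Mark the given circuits that avoid $a$ and $b$; there are at least $m-2$ of them. In the system $U$, replace $u$ by $(1-c)u$, in both $f_U$ and $F_U$, on the edges of every marked circuit *entirely contained in $U$*. Here $c\le1/2$ is a positive constant fixed below. The construction of $z^U$ and Lemma 3 are unaffected.

*Step 1: Lemma 4 remains true, with the full weight $u$ in $\eta_w$.* Its proof is unchanged unless $v$ lies on a marked circuit $\Gamma$ contained in $U$. In that case, let $f$ and $F$ refer to the system $U$ with full weight restored on $\Gamma$. The vector $z$ built in Lemma 4 is a subsolution for $f$, and $F(z)=(1+S_2(\eta))Z_W$.

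Orient $\Gamma$ as $v=v_0,v_1,\dots,v_n=v$. Let $z_j$ be the message on $v_j\to v_{j+1}$, and put $A=z_{n-1}$. For $j\ge1$ the message $z_j$ equals its own update, so $z_j\ge\kappa z_{j-1}$. Hence $z_j\le\kappa^{-r}A$ for all $j$.

Define a vector $d$ by placing $d_j=(\kappa/2)^{j+1}A$ on $v_j\to v_{j+1}$. Define $A'$ and $d$ in the same way for the opposite orientation, and set $d=0$ elsewhere.

The update of $z_0=0$ is at least $\kappa A=2d_0$. For $j\ge1$, raising $z_{j-1}$ by $s\,d_{j-1}$ within the box raises the update of $z_j$ by at least $2s\,d_j$. Updates never exceed $x$, so induction on $j$ shows that $z+2d\le x$. It then follows that
$$f(z+sd)\ge z+2sd\qquad(0\le s\le1).\tag{12}$$
Inserting (12) in (5) and integrating over $s$ gives
$$\ln F(z+d)\ge\ln F(z)+c_1AA',$$
where $c_1>0$ depends only on $k,r,u$.

Now reduce the weights on $\Gamma$. On $\Gamma$ we have $z\le(2/\kappa^2)^r d$, so $(1-c)(z+2d)\ge z+d$ there when $c$ is small. By (12), $z+d$ is still a subsolution. The product of the two messages on an edge of $\Gamma$ is at most $4\kappa^{-2r}AA'$. So the reduction lowers $\ln F(z+d)$ by at most $c\,c_2AA'$, where $c_2$ depends only on $k,r,u$.

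Choose $c$ small enough that also $c\,c_2\le c_1$. Then $Z_U\ge F(z)$ and $z^U\ge z$, as required.

*Step 2: bounding $Z_V$.* The derivation of (7) now applies unchanged, so $C_{ab}(u)\le Z_V$. Expand $\ln Z_V$ as in (9), at the fixed point $z^V$ and with the reduced weights. As before, all $p_{ij}\le1/2$. The terms of $a$ and $b$, including their frozen inputs, are each at most $\ln(1+\binom k2)$.

By (10), every other term is at most $\Phi(p)+t\ln u\le\ln\lambda_k(u)$. At a vertex of a marked circuit the bound improves to
$$\Phi(p)+t\ln u+\tfrac12\,p_1\ln(1-c),\tag{13}$$
where the index 1 labels a marked edge.

The function (13) is continuous on the compact set $\{p\in[0,1/2]^k:\ p_j\le t\le1\}$. By (10), $\Phi(p)+t\ln u$ reaches $\ln\lambda_k(u)$ only when all $p_j=2t_k(u)/k>0$, and there the last term of (13) is negative. So (13) is at most $\ln\lambda_k(u)-\delta$ for some $\delta>0$. This proves the bound.

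For the last assertion, choose $u$ with $t_k(u)=\ell$. The bound forces a maximal disjoint family of circuits of length at most $r$ to have size $o(N)$. Every circuit of length at most $r$ meets this family, and each vertex lies on boundedly many such circuits. ∎

For degrees 3 and 4, random graphs stop being optimal exactly at $\ell_k$.

**Theorem 7.** *For cubic graphs, $\sigma_{\max}(\ell)=\frac12\ln2$ on $[\frac34,\frac78]$. For 4-regular graphs, $\sigma_{\max}(\ell)=\ln\frac43+\ell\ln\frac32$ on $[\frac23,\frac{10}{13}]$. On both intervals $\sigma_{\max}(\ell)>\sigma_k(\ell)$, except at the left end $\ell_k$.*

*Proof.* We have $\lambda_3(1)=\sqrt2$ and $\lambda_4(2/3)=4/3$, so Theorem 5(a) gives the upper bounds. (The cubic one is also the classical cycle-space bound.) The two lines are the tangents to $\sigma_k$ at $\ell_k$, and strict concavity gives the last assertion.

The lines are attained at $\ell_k$ by Theorem 5(b). Gluing in arbitrary proportions with (11), it suffices to attain them at the right ends. Two standard graphs do so.

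For $k=3$, join $2n$ copies of $K_4$ minus an edge into a cubic necklace, so that $N=8n$. Counting one link, a copy can be crossed with 3 edges in two ways and with 4 edges in two ways. This gives $\binom{2n}{n}2^{2n}=2^{N/2-o(N)}$ circuits of length $7n$.

For $k=4$, take $\mathbb Z/N\mathbb Z$ with $N=13n$, and join $i$ to $i\pm1$ and $i\pm2$. Starting from 0, make $4n$ moves $(+1)$, $3n$ moves $(+2)$ and $n$ moves $(+2,-1,+2)$, in any order. Different orders give different circuits of length $10n$. Their number is
$$\frac{(8n)!}{(4n)!\,(3n)!\,n!}=\Big(\frac{2^{16}}{27}\Big)^{n-o(n)},$$
and $2^{16}/27=(4/3)^{13}(3/2)^{10}$. ∎

In particular, condition (C1) cannot be dropped from Theorem 1. For $k=3,4$ and $u$ slightly above $2/(k-1)$, the constant positive fixed point satisfies (C2) and (C3). Yet it underestimates the number of circuits of some $k$-regular graphs by an exponential factor.

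***Discussion and Conclusion.*** Wherever a certificate exists, the lower bound hoped for in [1] holds for the gas of circuits, and the reverse inequality holds for single circuits through an edge. On regular graphs with a positive density of short loops, the BP count at reduced lengths $0<\ell<\ell_k$ is too large by an exponential factor. Theorem 5(b) also bears on the large deviations raised in [1]. For $L\le\ell_kN$, no $k$-regular graph, however rare, exceeds the mean number of circuits by more than a factor $O(N)$.

We have not determined whether $\ell_k$ is the true threshold for $k\ge5$, nor whether the factor $N$ in Theorem 5(b) is needed. On a network with large hubs, Proposition 2(ii) certifies only an initial part of the entropy curve, which may be short. Going further would require control of the iteration where it is no longer monotone.
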